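# Dense Spectral Precision Matrix Estimation for Gaussian Time Series: The Minimax Exponent Depends on the Ratio of Dimension to Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional estimators of the spectral precision matrix usually rely on sparsity. We study what can be estimated without it. The model is a $p$-dimensional stationary Gaussian series of length $n$. Its spectral eigenvalues are bounded away from zero and infinity, and the tail sums of the spectral norms of its autocovariances decay polynomially with exponent $\beta>0$. For $p\le n$, the minimax root mean squared error of an off-diagonal entry at a fixed frequency lies between two bounds of the form
$$c\,n^{-\beta/(2\beta+1)+c\,(p/n)^{\beta/(\beta+1)}},$$
which differ only in their positive constants. For $p\ge n$, it lies between two bounds of the form $c\,n^{-c/\log(ep/n)}$. Thus, when $p$ is proportional to $n$, a polynomial rate is attainable, but it is polynomially slower than the fixed-dimensional rate, however small the limiting ratio. When $p/n$ is below a constant, a polynomial-time estimator that uses the parameters of the model class attains the first upper bound simultaneously over all entries and frequencies, up to a factor $\log n$. Thresholding it recovers sufficiently strong frequency-specific edges with no condition on degrees or irrepresentability.

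## 1. Introduction

Let $f(\omega)$ be the spectral density matrix of a stationary series. The zeros of $\Theta(\omega)=f(\omega)^{-1}$ describe which components are partially uncorrelated at frequency $\omega$ (Dahlhaus, 2000). In fixed dimension one estimates $\Theta(\omega)$ by inverting a smoothed periodogram (Brillinger, 1981). With smoothness $\beta$, the usual bandwidth averages about $n^{2\beta/(2\beta+1)}$ ordinates and gives an error of order $n^{-\beta/(2\beta+1)}$. If $p$ exceeds the number of ordinates, the average is singular. If $p$ is proportional to $n$, it is singular for every vanishing bandwidth.

Shrinkage restores invertibility (Böhm and von Sachs, 2009), but the entrywise guarantees available in this range assume sparsity. Fiecas et al. (2019) use constrained $\ell_1$ minimization, and Deb, Kuceyeski and Basu (2024) use a complex graphical lasso. Krampe and Paparoditis (2025) and Deb, Kim and Basu (2026) develop inference by debiasing. Wang, Shen and Zhou (2026) allow polynomially decaying physical dependence (Wu, 2005) and obtain error bounds uniform in frequency, together with support recovery, under sparsity and irrepresentability.

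These results do not say how much of the difficulty is intrinsic. For independent Gaussian observations and $p\le n/2$, the rescaled inverse sample covariance estimates each precision entry at the fixed-dimensional rate $n^{-1/2}$ (Muirhead, 1982). For time series, one might expect either the fixed-dimensional rate to persist or consistency to fail. We show that neither happens.

This paper makes three contributions. All concern Gaussian series with bounded spectral eigenvalues and polynomial autocovariance decay in spectral norm.

First, we prove a lower bound for $p\le n$ in which the exponent $\beta/(2\beta+1)$ is reduced by a constant multiple of $(p/n)^{\beta/(\beta+1)}$. The least favorable processes connect two components through a long chain of hidden directions. They also satisfy the dependence and eigenvalue assumptions of Wang, Shen and Zhou (2026).

Second, we construct an estimator whose exponent is reduced by the same order. For small $p/n$ the bound holds, up to a factor $\log n$, in the loss used by those authors: the maximum error over entries and frequencies. It yields graph recovery at a signal strength whose exponent matches the lower bound in the same sense.

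Third, we give two-sided bounds for $p\ge n$. They show that an entry can be estimated consistently without sparsity if and only if $p\le n^{1+o(1)}$.

The closest work without sparsity concerns independent data. Kong and Valiant (2018) estimate a residual variance, which is a reciprocal diagonal precision entry, by polynomial approximation and U-statistics. For well-conditioned designs they show that accuracy $\epsilon$ takes about $p^{1-1/\log(1/\epsilon)}$ samples. Our third result is a time series counterpart of theirs, and our estimator uses their idea of unbiased matrix products; see also Koltchinskii and Li (2023). Retaining only those products whose combined resolution is small goes back to Kerkyacharian and Picard (1996) and Robins et al. (2017). The dependence of the exponent on $p/n$ in the first two results appears to be new.

Section 2 defines the estimator, Section 3 states the results, and Section 4 lists what remains open. All proofs are in the Supplementary Material that follows. The paper contains no numerical study.

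We write $\gamma=p/n$ and $(K)_k=K(K-1)\cdots(K-k+1)$. The spectral, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$ for a random variable $Y$. For a vector $\mathbf j$ of nonnegative integers, $|\mathbf j|$ is the sum of its entries. Positive constants $c,C$ may change from line to line. They depend only on the model parameters in Section 3 and, in lower bounds, on the frequency.

## 2. Methodology

### 2.1. Smoothed Periodograms on Interlaced Frequency Folds

Let $\{X_t\}$ be a real, centered, stationary series with $\Gamma(\ell)=\mathbb E X_{t+\ell}X_t^\top$ and $f(\omega)=(2\pi)^{-1}\sum_\ell\Gamma(\ell)e^{-\mathrm i\ell\omega}$. The estimator depends on integers $K,m\ge1$ and $J\ge0$. Put $M=2^Jm$.

Let $h(x)=\exp[-1/\{x(1-x)\}]$ on $(0,1)$ and $h(x)=0$ elsewhere. Take $h_t$ proportional to $h(t/n)$, with $\sum_th_t^2=1$, and define
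$$d_n(\lambda)=(2\pi)^{-1/2}\sum_{t=1}^nh_tX_te^{-\mathrm it\lambda},\qquad I_n(\lambda)=d_n(\lambda)d_n(\lambda)^*.$$
For $l=1,\dots,K$, the $l$th frequency fold is
$$F_l=\{\lambda\in[-\pi,\pi]:(l-\tfrac12)\pi/K\le\arccos(\cos4M\lambda)\le l\pi/K\}.$$
The folds are symmetric about zero and at mutual distance at least $\pi/(8KM)$. The function $\chi_l=2K\mathbf 1_{F_l}$ has average one and period $2\pi/(4M)$.

With $v(x)=\min\{1,\max(2-|x|,0)\}$, define lag windows and their kernels by
$$\phi_0(\ell)=v\Big(\frac\ell m\Big),\qquad\phi_j(\ell)=v\Big(\frac{\ell}{2^jm}\Big)-v\Big(\frac{\ell}{2^{j-1}m}\Big)\quad(j\ge1),\qquad w_j(\lambda)=\frac1{2\pi}\sum_\ell\phi_j(\ell)e^{\mathrm i\ell\lambda}.$$
The $\phi_j$ are nonnegative and sum to one. Each $w_j$ is a combination of Fejér kernels, and
$$\int|w_j|\le6,\qquad\sup|w_j|\le2^jm.\tag{2.1}$$
Fold $l$ estimates the scale-$j$ part of the spectrum, $f_j(\omega)=(2\pi)^{-1}\sum_\ell\phi_j(\ell)\Gamma(\ell)e^{-\mathrm i\ell\omega}$, by
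$$\hat f_{l,j}(\omega)=\int_{-\pi}^\pi w_j(\omega-\lambda)\chi_l(\lambda)I_n(\lambda)\,d\lambda.\tag{2.2}$$

### 2.2. A Truncated Neumann Estimator for Spectral Precision Matrices

Let $\Lambda=\Lambda_{\max}$ bound the eigenvalues of $f$ from above. Set
$$B_j=\mathbf 1\{j=0\}I_p-f_j/\Lambda,\qquad\hat B_{l,j}=\mathbf 1\{j=0\}I_p-\hat f_{l,j}/\Lambda.$$
Then $\Theta=\Lambda^{-1}\sum_{k\ge0}(\sum_jB_j)^k$. We keep the products whose scales sum to at most $J$, and estimate their factors from distinct folds:
$$\hat\Theta(\omega)=\frac1\Lambda\sum_{k=0}^K\frac1{(K)_k}\sum_{l_1,\dots,l_k\ \mathrm{distinct}}\ \sum_{j_1+\dots+j_k\le J}\hat B_{l_1,j_1}(\omega)\cdots\hat B_{l_k,j_k}(\omega).\tag{2.3}$$
The term $k=0$ is $I_p$. The sum can be evaluated by the subset recursion of color coding (Alon, Yuster and Zwick, 1995).

**Algorithm 1.**

1. Compute $\hat B_{l,j}(\omega)$ for $1\le l\le K$ and $0\le j\le J$.
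2. Set $P(\varnothing,s)=I_p$ for $0\le s\le J$.
3. For nonempty $\mathcal L\subseteq\{1,\dots,K\}$, in order of size, set $P(\mathcal L,s)=\sum_{l\in\mathcal L}\sum_{j\le s}\hat B_{l,j}P(\mathcal L\setminus\{l\},s-j)$.
4. Return $\Lambda^{-1}\sum_{\mathcal L}P(\mathcal L,J)/(K)_{|\mathcal L|}$.

We always take $K,J=O(\log n)$. The running time is then polynomial in $n$ and $p$, with a degree that depends on the eigenvalue bounds.

## 3. Theoretical Results

Fix $\beta,L>0$ and $0<\Lambda_{\min}<\Lambda_{\max}$.

**Assumption 3.1.** The series is centered, stationary and Gaussian, and $\sum_{|\ell|\ge u}\|\Gamma(\ell)\|\le Lu^{-\beta}$ for every integer $u\ge1$.

**Assumption 3.2.** For every $\omega$, the eigenvalues of $f(\omega)$ lie in $[\Lambda_{\min},\Lambda_{\max}]$.

Let $\mathcal P_p$ be the class of $p$-dimensional processes satisfying both assumptions. No entry of $\Theta$ is required to vanish or to be small.

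**Example 3.1.** Let $X_t=\sum_{k\ge0}A_k\varepsilon_{t-k}$ with standard Gaussian innovations. If $\sum_{k\ge u}\|A_k\|\le C(1+u)^{-\beta}$ for all $u\ge0$, then Assumption 3.1 holds with $L$ depending only on $C$ and $\beta$. This condition controls every linear combination of the components, so it is stronger than a coordinatewise bound on physical dependence.

For a fixed $\omega\in[-\pi,\pi]$, the minimax risk based on $X_1,\dots,X_n$ is
$$R_{n,p}=\inf_T\sup_{\mathcal P_p}\|T-\Theta_{12}(\omega)\|_2.$$
Appending independent white noise coordinates shows that $R_{n,p}$ is nondecreasing in $p$.

**Theorem 3.1.** *There are $c,C,n_0>0$ such that the following hold for $n\ge n_0$.*

*(i) If $2\le p\le n$, then*
$$c\,n^{-\frac{\beta}{2\beta+1}+c\gamma^{\beta/(\beta+1)}}\le R_{n,p}\le C\,n^{-\frac{\beta}{2\beta+1}+C\gamma^{\beta/(\beta+1)}}.$$

*(ii) If $p\ge n$, then*
$$c\,n^{-C/\log(e\gamma)}\le R_{n,p}\le C\,n^{-c/\log(e\gamma)}.$$

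**Remark 3.1.** Suppose that $p/n$ tends to a positive finite limit. By the theorem and monotonicity in $p$, every limit point of $-\log R_{n,p}/\log n$ lies strictly between $0$ and $\beta/(2\beta+1)$. As the limiting ratio $\gamma$ decreases to zero, the distance of these limit points from $\beta/(2\beta+1)$ has exact order $\gamma^{\beta/(\beta+1)}$. The upper bound in (i) is informative only for small $\gamma$; otherwise (ii) supplies the polynomial rate.

**Remark 3.2.** The power $\beta/(\beta+1)$ has a simple origin. A product with lag ranges $\mu_1,\dots,\mu_k$ has size about $(\mu_1\cdots\mu_k)^{-\beta}$. Its unbiased estimator has variance about $n^{-1}\gamma^{k-1}\mu_1\cdots\mu_k$. There are exponentially many ways of dividing $J\asymp\log n$ scales among the factors. They inflate the bias by $e^{Cm^{-\beta}J}$ and the variance by $e^{C\gamma mJ}$, and the two balance at $m\asymp\gamma^{-1/(\beta+1)}$. The lower bound exhibits processes in which exponentially many such products contribute with the same sign.

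**Remark 3.3.** The processes used in the lower bounds have causal representations as in Example 3.1; see Section S3. Hence the lower bounds also hold under the physical dependence assumption of Wang, Shen and Zhou (2026), with their $\vartheta=1/2$ and a sufficiently large constant $\mathcal K$. These processes have dense precision matrices, so there is no conflict with that paper's results under sparsity.

We now turn to uniform estimation. Put $\bar\gamma=\max\{\gamma,(\log n)^{-1-1/\beta}\}$ and $\rho=1-\Lambda_{\min}/(2\Lambda_{\max})$, and choose
$$m=\lceil\bar\gamma^{-1/(\beta+1)}\rceil,\qquad J=\min\{j\ge0:2^jm\ge n^{1/(2\beta+1)}\},\qquad K=\Big\lceil\frac{\log n}{\log(1/\rho)}\Big\rceil.\tag{3.1}$$

**Theorem 3.2.** *There are $\gamma_0,C,n_0>0$ such that, for $n\ge n_0$, $p\le\gamma_0n$ and every process in $\mathcal P_p$, the estimator (2.3) with tuning (3.1) satisfies*
$$\sup_{\omega\in[-\pi,\pi]}\|\hat\Theta(\omega)-\Theta(\omega)\|_{\max}\le\Delta_n:=C(\log n)\,n^{-\frac{\beta}{2\beta+1}+C\gamma^{\beta/(\beta+1)}}$$
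*with probability at least $1-n^{-1}$.*

Define the graph at frequency $\omega$ and its estimate by
$$\mathcal E_\omega=\{(a,b):a\ne b,\ \Theta_{ab}(\omega)\ne0\},\qquad\hat{\mathcal E}_\omega=\{(a,b):a\ne b,\ |\hat\Theta_{ab}(\omega)|>\Delta_n\}.$$

**Corollary 3.1.** *(i) Under the conditions of Theorem 3.2, with probability at least $1-n^{-1}$, the following holds at every $\omega$: the set $\hat{\mathcal E}_\omega$ is contained in $\mathcal E_\omega$ and contains every edge with $|\Theta_{ab}(\omega)|>2\Delta_n$.*

*(ii) Fix $\omega$, and let $2\le p\le n$ with $n$ large. For every test of*
$$\Theta_{12}(\omega)=0\qquad\text{against}\qquad|\Theta_{12}(\omega)|\ge c\,n^{-\frac{\beta}{2\beta+1}+c\gamma^{\beta/(\beta+1)}},$$
*the two maximal error probabilities over $\mathcal P_p$ sum to at least $1/2$.*

Part (i) gives exact recovery at every frequency at which all nonzero off-diagonal entries exceed $2\Delta_n$ in modulus. Part (ii) shows that, without sparsity, the dependence of this signal requirement on $p/n$ cannot be removed.

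## 4. Conclusion

For Gaussian series under Assumptions 3.1 and 3.2, sparsity is not needed to estimate spectral precision entries at a polynomial rate when $p=O(n)$. The cost of dropping it is a loss in the exponent, of order $(p/n)^{\beta/(\beta+1)}$ for $p\le n$.

We have not matched the constants in this loss, nor shown that $-\log R_{n,p}/\log n$ converges for a fixed ratio. The upper bounds use Gaussianity and require knowledge of $\beta$ and the eigenvalue bounds. Adaptation, and upper bounds for nonlinear processes when $p\asymp n$, remain open.

# Supplementary Material

Write $\alpha=\beta/(2\beta+1)$ and $\varkappa=\beta/(\beta+1)$, and take $n$ large throughout. We use Wick's formula and its version for cumulants, which retains only connected pairings (Janson, 1997). We also use the standard bound
$$\mathbb P(\|W\|>\sqrt d+\sqrt N+x)\le e^{-x^2/2}$$
for a $d\times N$ matrix $W$ of independent standard normal variables. It implies
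$$\mathbb E(\|W\|^2/R)^R\le C^R\quad\text{when }d=N=R.\tag{S.1}$$
In both halves of the proof we bound a sum over pairings by recognizing it as a moment of a smaller random matrix. This comparison device is used by Bandeira and van Handel (2016).

## S1. Upper Bounds

Let $\Theta^\circ=\Lambda^{-1}\sum_{k=0}^K\sum_{|\mathbf j|\le J}B_{j_1}\cdots B_{j_k}$.

**Proposition S1.** *There is a constant $m_0$ with the following property. Suppose that*
$$m\ge m_0,\qquad M\le n^{1-\alpha},\qquad K\le\log^2n,\qquad\max(p,\sqrt n)\le\bar p\le n^2,$$
*and put $\zeta=\bar pm/n$. For every process in $\mathcal P_p$, every frequency and every entry $(a,b)$,*
$$\|\Theta^\circ-\Theta\|\le C\rho^K+CM^{-\beta}e^{Cm^{-\beta}J},\tag{S.2}$$
$$\|\hat\Theta_{ab}-\Theta^\circ_{ab}\|_2\le CM^{-\beta}+C\sqrt{M/n}\;S_2.\tag{S.3}$$
*If also $\zeta\le1$, $q\le2\log n$ is even, and $qK2^J\le\bar p$, then*
$$\|\hat\Theta_{ab}-\Theta^\circ_{ab}\|_q\le CM^{-\beta}+Cq\big\{\sqrt{M/n}\;S_2+(qK2^J/\bar p)^{2/3}S_3\big\}.\tag{S.4}$$
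*Here*
$$S_2=\sum_{t=0}^{K-1}\Big\{(C\zeta)^t\binom{J+t}{t}\Big\}^{1/2},\qquad S_3=\sum_{t=1}^K(C\zeta)^{t/2}\binom{J+t}{t}.$$

*Proof.* **Step 1: truncation.** The assumptions give
$$\|B_0\|\le1-\Lambda_{\min}/\Lambda+Cm^{-\beta},\qquad\|B_j\|\le a_02^{-j\beta}\quad(j\ge1),\qquad a_0=Cm^{-\beta}.$$
For large $m_0$, the sum $\sum_j\|B_j\|$ is therefore less than $\rho$ by a fixed margin. The orders $k>K$ contribute at most $C\rho^K$.

Put $b_0=a_0/(1-\rho)$. For $s\ge1$, the coefficient of $z^s$ in
$$\sum_{k\ge0}\Big(\rho+\frac{a_0z}{1-z}\Big)^k=\frac1{1-\rho}\cdot\frac{1-z}{1-(1+b_0)z}$$
is $(1-\rho)^{-1}b_0(1+b_0)^{s-1}$. Hence the products with $|\mathbf j|>J$ contribute at most
$$C\sum_{s>J}b_0(1+b_0)^{s-1}2^{-s\beta}\le CM^{-\beta}(1+b_0)^J,$$
provided that $1+b_0\le2^{\beta/2}$. This holds for large $m_0$ and proves (S.2).

**Step 2: means of the folds.** Let $c_\ell=\sum_th_th_{t+\ell}$, so that $|c_\ell|\le1$ and $|1-c_\ell|\le C|\ell|/n$. The Fourier coefficient $\chi_{l,r}$ of $\chi_l$ at $4Mr$ has modulus at most one, $\chi_{l,0}=1$, and all other Fourier coefficients vanish. Thus
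$$\mathbb E\hat f_{l,j}(\omega)=\frac1{2\pi}\sum_\ell\phi_j(\ell)e^{-\mathrm i\ell\omega}\sum_{r\in\mathbb Z}\chi_{l,r}\,c_{\ell+4Mr}\,\Gamma(\ell+4Mr).$$
For $|\ell|<2M$ and $r\ne0$, the integers $\ell+4Mr$ are distinct and exceed $2M$ in modulus. With $\bar B_{l,j}=\mathbb E\hat B_{l,j}$, it follows that
$$\sum_{j\le J}\|\bar B_{l,j}-B_j\|\le\eta:=C(M^{-\beta}+M/n),\qquad\sum_{j\le J}\|\bar B_{l,j}\|\le\rho.\tag{S.5}$$
Replacing every $\hat B$ by $\bar B$ in (2.3) therefore gives a matrix within $C\sum_kk\rho^{k-1}\eta\le C\eta$ of $\Theta^\circ$.

**Step 3: decoupling the folds.** Let $\hat h(\lambda)=(2\pi)^{-1/2}\sum_th_te^{-\mathrm it\lambda}$, so that $\int|\hat h|^2=1$. The function $h$ is compactly supported and of Gevrey order two, so its Fourier transform at $\xi$ is $O(e^{-c\sqrt{|\xi|}})$. Poisson summation gives
$$|\hat h(\lambda)|\le C\sqrt n\,e^{-c\sqrt{n|\lambda|}},\qquad|\lambda|\le\pi.$$

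Write $X_t=\int e^{\mathrm it\mu}d\mathcal Z(\mu)$. Then $d_n(\lambda)=\int\hat h(\lambda-\mu)\,d\mathcal Z(\mu)$. Let $\tilde d(\lambda)$ be this integral restricted to the $\mu$ within circular distance $\pi/(20KM)$ of $\lambda$. The enlarged folds are symmetric and disjoint, so the values of $\tilde d$ on different folds are independent. Moreover $\overline{\tilde d(\lambda)}=\tilde d(-\lambda)$ and
$$\|\mathbb E\,\tilde d(\lambda)\tilde d(\lambda')^\top\|\le\Lambda\kappa(\lambda+\lambda'),\qquad\kappa(\lambda)=\int|\hat h(\mu)\hat h(\mu+\lambda)|\,d\mu.\tag{S.6}$$
Here $\kappa\le1$ and $\int\kappa=(\int|\hat h|)^2\le C/n$.

Define the centered matrices
$$E_{l,j}=-\Lambda^{-1}\int w_j(\omega-\lambda)\chi_l(\lambda)\{\tilde d\tilde d^*-\mathbb E\tilde d\tilde d^*\}(\lambda)\,d\lambda.$$
Since $n/(KM)\ge n^{\alpha/2}$, Gaussian moment bounds give, for $r\le n$,
$$\big\|\,\|\hat B_{l,j}-\bar B_{l,j}-E_{l,j}\|_F\big\|_r\le e^{-n^c}.$$
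The corresponding norms of $\hat B_{l,j}$, $\bar B_{l,j}$ and $E_{l,j}$ are at most $n^C$. By Hölder's inequality, replacing $\hat B$ by $\bar B+E$ in (2.3) changes each entry by at most $\exp(CK\log n-n^c)\le1/n$ in $L_q$. We make this replacement.

**Step 4: cumulants.** Fix an order $k\le K$ and a set of $t\ge1$ positions among the $k$ factors. Let $Y$ be the $(a,b)$ entry of the part of the $k$th term with $E$ at these positions and $\bar B$ elsewhere. Summing first over the indices at the other positions gives
$$Y=\frac1{(K)_t}\sum_{l_1,\dots,l_t\ \mathrm{distinct}}\ \sum_{|\mathbf j|\le J}Y_{\mathbf l,\mathbf j}.$$
By (S.5), each $Y_{\mathbf l,\mathbf j}$ is a linear combination, of total absolute weight at most $\rho^{k-t}$, of *strings*
$$x^*E_{l_1,j_1}U_1E_{l_2,j_2}\cdots U_{t-1}E_{l_t,j_t}\,y.$$
The vectors $x,y$ and the matrices $U_i$ are deterministic and have norm at most one. They may depend on all the indices. We have $\mathbb EY=0$, and $\bar Y$ has the same form as $Y$.

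For $2\le s\le q$, with $q=2$ in the case of (S.3), let $\mathrm{cum}_s$ be the largest modulus of a joint cumulant of $s$ variables, each equal to $Y$ or $\bar Y$. A joint cumulant of $s$ strings is a sum over the pairings $\pi$ of their $2st$ Gaussian vectors that connect all the strings. Centering removes pairs within a factor, and pairs between different folds vanish.

A contributing pairing thus arranges the $st$ factors into $b_\pi$ *cycles*. Each cycle has length at least two and uses a single fold, so it meets each string at most once. Put $e_\pi=st-b_\pi\ge st/2$.

The coordinate sums split into open paths, which end at the vectors $x,y$, and $a_\pi$ closed *loops*. A path is bounded by the product of the norms along it. A loop is a trace and is bounded by $\bar p$ times that product.

Consider a cycle of length $u$ with scales $j_1,\dots,j_u$. Summing the product of its weights $\chi_l$ over $l$ gives at most $(2K)^u$. By (S.6), the cycle carries $u$ factors $\kappa$. Bound one of them by one, and bound every kernel except one of largest scale by its supremum. Integration using (2.1) then bounds the contribution of the cycle by
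$$(CK)^u(m/n)^{u-1}2^{j_1+\dots+j_u-\max_ij_i}.$$
Since $(K)_t\ge(K/e)^t$, we obtain
$$\mathrm{cum}_s\le C^{st}\rho^{s(k-t)}\sum_\pi\zeta^{e_\pi}\,\bar p^{\,a_\pi-e_\pi}N_\pi,\qquad N_\pi=\sum_{|\mathbf j^1|,\dots,|\mathbf j^s|\le J}\ \prod_{\text{cycles}}2^{\sum j-\max j}.\tag{S.7}$$

To sum over $\pi$, close each string into a polygon with $2t$ sides. The pairing glues these polygons into a connected closed surface with $s$ faces and $st$ edges. Its vertices are the cycles, the loops, and at least one further vertex containing the ends of the strings. The Euler characteristic is at most two, so $a_\pi-e_\pi\le1-s$.

Let $R=st\le\bar p$, and let $W$ be a standard Gaussian $R\times R$ matrix. By Wick's formula, the sum of $R^{a_\pi-e_\pi}$ over *all* pairings equals $\mathbb E[\{(WW^\top/R)^t\}_{11}]^s$. This is at most $C^{st}$ by (S.1). Consequently, over the connected pairings,
$$\sum_\pi\bar p^{\,a_\pi-e_\pi}\le(st/\bar p)^{s-1}C^{st}.\tag{S.8}$$

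If $s=2$, the cycles match the factors of the two strings, and $e_\pi=t$. Each cycle has weight
$$2^{\min(j,j')}=2^{(j+j')/2}\,2^{-|j-j'|/2}.$$
The matrix $(2^{-|j-j'|/2})_{j,j'}$ has bounded spectral norm, and the constraint $|\mathbf j|\le J$ is invariant under permutations. Therefore
$$N_\pi\le C^t\sum_{|\mathbf j|\le J}2^{|\mathbf j|}\le C^t2^J\binom{J+t-1}{t-1}.$$
Together with (S.7) and (S.8), this gives
$$\mathrm{cum}_2^{1/2}\le C\rho^{k-t}\sqrt{M/n}\,\Big\{(C\zeta)^{t-1}\binom{J+t-1}{t-1}\Big\}^{1/2}.\tag{S.9}$$

If $s\ge3$, each cycle contains at most one factor of the first string. The exponent in each summand of $N_\pi$ is then at most $|\mathbf j^2|+\dots+|\mathbf j^s|\le(s-1)J$, and there are $\binom{J+t}t^s$ summands. For $\zeta\le1$ and $qK2^J\le\bar p$, we obtain
$$\mathrm{cum}_s^{1/s}\le\rho^{k-t}(C\zeta)^{t/2}\binom{J+t}t\,(qK2^J/\bar p)^{2/3}.\tag{S.10}$$

**Step 5: summation.** A set of $q$ elements has at most $q^q$ partitions. The moment–cumulant formula therefore gives $\|Y\|_q\le q\max_{2\le s\le q}\mathrm{cum}_s^{1/s}$. Sum (S.9) and (S.10) over the orders and the sets of positions, using
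$$\sum_{k\ge t}\binom kt\rho^{k-t}=(1-\rho)^{-t-1}.$$
The errors $M/n$ and $1/n$ from Steps 2 and 3 are absorbed by $\sqrt{M/n}\,S_2$. This proves (S.3) and (S.4). ∎

**Proof of Theorem 3.2 and of the upper bound in Theorem 3.1(i).** Use (3.1) and $\bar p=\bar\gamma n$. Then $m^{-\beta}\le\bar\gamma^\varkappa$, $\zeta\le2\bar\gamma^\varkappa$ and $M\asymp n^{1/(2\beta+1)}$. For small $\gamma_0$, Proposition S1 applies.

We use $\sum_t\binom{J+t}tx^t=(1-x)^{-J-1}$. Together with the Cauchy–Schwarz inequality against the weights $2^{-t}$, it gives $S_2\le Ce^{C\zeta J}$. Directly, it gives $S_3\le Cn^{C\sqrt\zeta}$. The last term in the braces of (S.4) is thus at most
$$(\log n)^Cn^{C\sqrt\zeta}(M/n)^{2/3}\le\sqrt{M/n},$$
if $\gamma_0$ is small. Also $\bar\gamma^\varkappa\log n\le\gamma^\varkappa\log n+1$. With $r_n=n^{-\alpha+C\gamma^\varkappa}$, we conclude that
$$\|\Theta^\circ-\Theta\|\le Cr_n,\qquad\|\hat\Theta_{ab}-\Theta^\circ_{ab}\|_q\le Cqr_n$$
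for even $q\le2\log n$.

Taking $q=2$ proves the upper bound in Theorem 3.1(i) for $\gamma\le\gamma_0$. For $\gamma_0<\gamma\le1$, it holds for the zero estimator after enlarging $C$.

Each entry of $\hat\Theta-\Theta^\circ$ is a trigonometric polynomial of degree at most $2KM\le n$. By Bernstein's inequality, its supremum is at most twice its maximum over $8n$ equally spaced points. Choose an even $q\in[\log n,2\log n]$. For each entry and grid point, the error exceeds $e^5Cqr_n$ with probability at most $n^{-5}$. A union bound over at most $8n^3$ cases proves Theorem 3.2. ∎

**Proof of the upper bound in Theorem 3.1(ii).** Take $m=m_0$, $\bar p=p$ and
$$J=K=\lfloor c_1\log n/\log(e\gamma)\rfloor,$$
with $c_1\in(0,1)$ small. If $K=0$, the zero estimator suffices. Otherwise $p\le n^2$, and Proposition S1 applies.

Since $\binom{J+t}t\le4^K$, the stochastic term in (S.3) is at most $Cn^{-1/2}(C\gamma)^{K/2}\le Cn^{-1/4}$. For large $m_0$, the remaining terms in (S.2) and (S.3) are at most $C(\rho^K+2^{-\beta K/2})$. The risk is therefore at most $Ce^{-cK}$. ∎

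## S2. Lower Bounds

Rescale the series so that $\Lambda_{\min}<1/(2\pi)<\Lambda_{\max}$. We use two standard facts.

- Suppose that two priors on $\mathcal P_p$ give $\Theta_{12}(\omega)$ the values $v$ and $-v$, and that the resulting mixtures have total variation distance at most $1/2$. Then $R_{n,p}\ge|v|/2$.
- Suppose that two centered Gaussian laws have covariance eigenvalues in $[1/2,2]$. Their total variation distance is at most $C$ times the Frobenius distance between their covariance matrices, or between their precision matrices. This follows from Pinsker's inequality.

### S2.1. A Random Matrix Lemma

**Lemma S1.** *Let $W$ be a standard Gaussian $d\times N$ matrix, $H=W^\top W/d-I_N$ and $\nu=\max(1,N/d)$. Let $A_1,\dots,A_r$ and $A'_1,\dots,A'_r$ be real diagonal matrices with trace zero and norm at most one, where $2r\le N$. Put $P=A_1HA_2\cdots HA_r$ and $P'=A'_1HA'_2\cdots HA'_r$. Then*
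$$\Big|\mathbb E\operatorname{tr}(PP'^\top)-d^{1-r}\prod_{i=1}^r\operatorname{tr}(A_iA'_i)\Big|\le(C\nu)^{2r}.$$

*Proof.* Put $Q=W^\top W/d$ and expand each $H=Q-I$. This gives at most $4^r$ terms. Those containing $Q$ have the form $\pm\operatorname{tr}(QU_1\cdots QU_u)$, with $u\le2r$ and diagonal contractions $U_i$.

In the Wick expansion of such a term, a pairing with $a$ free row indices and $b$ free column indices contributes $d^{a-u}N^b$ times a product of normalized traces of modulus at most one. These indices are the vertices of a connected graph with $u$ edges, so $a+b\le u+1$. We also have $a\le u$.

If $a+b\le u$, the contribution is at most
$$\nu^uN^{a+b-u}\le\nu^uu^{a+b-u}.$$
The sum of $u^{a+b-u}$ over all pairings is $\mathbb E\operatorname{tr}(W_0^\top W_0/u)^u$ for a standard Gaussian $u\times u$ matrix $W_0$. By (S.1), all these pairings together contribute at most $(C\nu)^{2r}$.

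It remains to evaluate the pairings with $a+b=u+1$, together with the term containing no $Q$. Replace $(d,N,A_i,A_i')$ by $(td,tN,A_i\otimes I_t,A_i'\otimes I_t)$. The required sum is the limit of $t^{-1}\mathbb E\operatorname{tr}(PP'^\top)$ as $t\to\infty$.

A real Wishart matrix is asymptotically free from deterministic matrices with a limiting joint distribution (Voiculescu, 1991; Collins and Śniady, 2006). That is, the limiting expected normalized trace $\varphi$ vanishes on alternating products of centered elements of the two algebras. Here $\varphi(H)=0$, $\varphi(H^2)=N/d$, and the $A_i,A'_i$ are centered.

In the word $A_1H\cdots HA_rA'_rH\cdots HA'_1$, write the middle product as its mean plus a centered element. The centered part contributes zero. Repeating this from the middle outward gives
$$N\Big(\frac Nd\Big)^{r-1}\prod_{i=1}^r\frac{\operatorname{tr}(A_iA'_i)}N,$$
which is the stated main term. ∎

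### S2.2. A Hidden Chain

For a small constant $\epsilon>0$ and an integer $\mu\ge2$, let
$$\psi^{(\mu)}(\lambda)=\epsilon\mu^{-\beta-1}\sum_{\ell=\mu}^{2\mu-1}\cos(\ell\omega)\cos(\ell\lambda).$$
Then
$$\sup|\psi^{(\mu)}|\le\epsilon\mu^{-\beta},\qquad\psi^{(\mu)}(\omega)\ge c\epsilon\mu^{-\beta}.\tag{S.11}$$
For the second inequality, note that $\cos\ell\omega$ cannot vanish at two consecutive integers $\ell$, and that the average of $\cos^2\ell\omega$ over $[\mu,2\mu)$ tends to $1/2$ or $1$.

Fix integers $m,D\ge1$ and $J\ge2$, unrelated to the tuning parameters above. Put $\mu_j=2^jm$ and $\mathcal J=\{D,\dots,4D\}$. Let $\psi_j=\psi^{(\mu_j)}$ for $j\in\mathcal J$, and $\psi_j=0$ otherwise.

On the index set $\{0,\dots,J\}$, let $\Psi(\lambda)$ be the matrix with entries $\psi_{|a-a'|}(\lambda)$. Let $\Pi$ be the projection onto the interior indices $1,\dots,J-1$. Define the symmetric matrix
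$$\theta(\lambda)=\Psi(I-\Pi\Psi)^{-1}=\Psi+\Psi\Pi\Psi+\Psi\Pi\Psi\Pi\Psi+\cdots.$$
By a *walk* we mean a sequence $0=a_0,a_1,\dots,a_r=J$ whose intermediate points are interior and whose step sizes $j_i=|a_i-a_{i-1}|$ lie in $\mathcal J$. Every walk has $r\ge J/(4D)$ and $|\mathbf j|\ge J$, and
$$\theta_{0J}(\omega)=\sum_{\text{walks}}\prod_i\psi_{j_i}(\omega).\tag{S.12}$$
All the terms of this sum are positive.

Let $d=p-2$. Take a $d\times(J-1)$ matrix $G$ with $\|G\|\le3$, and regard its columns $g_1,\dots,g_{J-1}$ as vectors in the last $d$ coordinates of $\mathbb R^p$. For $\sigma=\pm1$, put
$$V=(e_1,g_1,\dots,g_{J-1},\sigma e_2),\qquad2\pi f(\lambda)=\{I_p+V\theta(\lambda)V^\top\}^{-1}.\tag{S.13}$$
This function is real, symmetric and even. Whatever the value of $G$,
$$\Theta_{12}(\omega)=2\pi\sigma\theta_{0J}(\omega),\qquad\Theta_{11}(\omega)=2\pi\{1+\theta_{00}(\omega)\}.$$

To check the assumptions, define for $F(\lambda)=\sum_\ell F_\ell e^{-\mathrm i\ell\lambda}$ the norm
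$$\|F\|_{(\beta)}=\sup_{u\ge0}(1+u)^\beta\sum_{|\ell|\ge u}\|F_\ell\|.$$
Splitting a convolution at $u/2$ gives $\|FF'\|_{(\beta)}\le2^{\beta+1}\|F\|_{(\beta)}\|F'\|_{(\beta)}$. The lag ranges of the $\psi_j$ are disjoint, so $\|\Psi\|_{(\beta)}\le C\epsilon$. Neumann series then give
$$\|2\pi f-I_p\|_{(\beta)}\le C\epsilon.\tag{S.14}$$
For small $\epsilon$, the Gaussian process with spectrum (S.13) therefore belongs to $\mathcal P_p$.

Let $N=2n$, $\lambda_k=2\pi k/N$ and $\theta_k=\theta(\lambda_k)$. Give $G$ the prior density proportional to
$$\exp(-d\|G\|_F^2/2)\prod_{k=1}^N\det(I_p+V\theta_kV^\top)^{-1/2}\;\mathbf 1\{\|G\|\le3\}.\tag{S.15}$$
It does not depend on $\sigma$. The determinants are included to cancel those in the likelihood. Let $\mathbb P_+$ and $\mathbb P_-$ be the resulting laws of $(X_1,\dots,X_n)$, and define
$$\nu=\max(1,N/d),\qquad\delta=\nu\epsilon\sum_{j\in\mathcal J}\mu_j^{-\beta},\qquad\varsigma=\frac{\epsilon^2n}{d\,m^{2\beta+1}}.$$

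**Proposition S2.** *Suppose that $\epsilon$ and $\delta$ are below a small constant, $\sqrt n\le d\le n^2$, $J\le\log^2n$ and $\mu_{4D}\le\sqrt n$. Then, uniformly under these conditions,*
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le C\sum_{r\ge J/(4D)}\Big[\Big\{\frac dD\,2^{-(2\beta+1)J}(16D\varsigma)^r\Big\}^{1/2}+\sqrt J\,(C\delta)^r\Big]+o(1).$$

*Proof.* **Step 1: reduction to independent vectors.** Given $(G,\sigma)$, let $x_1,\dots,x_N$ be independent with $x_k\sim N(0,2\pi f(\lambda_k))$. Since $f$ is even, the series
$$N^{-1/2}\sum_kx_k(\cos t\lambda_k+\sin t\lambda_k)$$
has autocovariances $\sum_{i\in\mathbb Z}\Gamma(\ell+iN)$.

The norm $\sum_\ell2^{|\ell|/(2\mu_{4D})}\|F_\ell\|$ is submultiplicative. It is at most $C\epsilon$ for $\Psi$, and hence also for $2\pi f-I_p$. Thus $\sum_{|\ell|\ge n}\|\Gamma(\ell)\|\le2^{-\sqrt n/2}$.

The first $n$ terms of the two series therefore have covariance matrices within $n\sqrt p\,2^{-\sqrt n/2}$ in Frobenius norm. Their laws are within $o(1)$ in total variation, uniformly in $G$. It suffices to compare the two mixture laws of $(x_k)$.

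**Step 2: a Gaussian conditional law.** Let $y_1,y_2\in\mathbb R^N$ be the first two rows of the matrix $(x_1,\dots,x_N)$, and let $Z$ be the remaining $d\times N$ block. Changing $\sigma$ only changes the sign of $y_2$, so the law of $Z$ does not depend on $\sigma$.

Put $A_j=\operatorname{diag}\{\psi_j(\lambda_k)\}_{k\le N}$. Let $\boldsymbol\Psi$ be the block matrix with blocks $A_{|a-a'|}$, and set
$$\boldsymbol\theta=\boldsymbol\Psi\{I-(\Pi\otimes I_N)\boldsymbol\Psi\}^{-1}.$$
Then $\|\boldsymbol\Psi\|\le2\delta/\nu$ and $\|\boldsymbol\theta\|\le4\delta/\nu$.

Multiply the likelihood by (S.15). The determinants cancel. Conditionally on $Z$, the vector $w=(y_1,\sqrt d\,g_1,\dots,\sqrt d\,g_{J-1},\sigma y_2)$ has density proportional to
$$\exp\{-\tfrac12w^\top(I+T^\top\boldsymbol\theta T)w\}\,\mathbf 1\{\|G\|\le3\},\qquad T=\operatorname{diag}\Big(I_N,\frac{Z^\top}{\sqrt d},\dots,\frac{Z^\top}{\sqrt d},I_N\Big).\tag{S.16}$$

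Given $G$, the covariance matrix of all the entries of $Z$ is at most $2I$. By Anderson's (1955) inequality, the probability that $Z$ leaves a symmetric convex set is at most the corresponding probability for $\sqrt2$ times a standard Gaussian matrix. Hence $\|Z\|\le6\sqrt{\nu d}$ with probability $1-o(1)$.

On this event $\|T^\top\boldsymbol\theta T\|\le144\delta\le1/2$. The Gaussian law obtained by dropping the indicator in (S.16) then has covariance at most $2I$. By Anderson's inequality again, it gives probability $o(1)$ to $\{\|G\|>3\}$. We may therefore drop the indicator, at a cost of $o(1)$ in total variation.

Integrating out $G$ is now a Schur complement. The precision matrix of $(y_1,\sigma y_2)$ is the identity plus the submatrix, on the block indices $\{0,J\}$, of
$$\boldsymbol\Xi(Z)=\boldsymbol\theta\{I+(\Pi\otimes Z^\top Z/d)\boldsymbol\theta\}^{-1}=\boldsymbol\Psi\{I+(\Pi\otimes H_Z)\boldsymbol\Psi\}^{-1},\qquad H_Z=Z^\top Z/d-I_N.$$
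This precision matrix has eigenvalues in $[1/2,3/2]$. Only the off-diagonal block of the precision matrix of $(y_1,y_2)$ depends on $\sigma$. The conditional total variation distance is consequently at most $C\|\boldsymbol\Xi_{0J}(Z)\|_F+o(1)$.

Expanding the inverse gives
$$\boldsymbol\Xi_{0J}(Z)=\sum_r(-1)^{r-1}P_r(Z),\qquad P_r(Z)=\sum_{\text{walks with }r\text{ steps}}A_{j_1}H_ZA_{j_2}\cdots H_ZA_{j_r}.$$
There are at most $2^r$ walks with a given sequence of step sizes. Hence
$$\sum_{\text{walks with }r\text{ steps}}\ \prod_i\|A_{j_i}\|\le(2\delta/\nu)^r.\tag{S.17}$$

**Step 3: replacing $Z$ by pure noise.** Given $G$, the $k$th column of $Z$ has a covariance matrix $\Sigma_k$ with eigenvalues in $[1/2,2]$. By (S.13), the range of $\Sigma_k-I$ lies in the column space of $G$.

Realize this column as $\Sigma_k^{1/2}W_k$, where $W=(W_1,\dots,W_N)$ is standard Gaussian. Then $\mathbb E\|Z-W\|_F^2\le NJ$.

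Let $\mathcal A$ be the event that $\|Z\|$ and $\|W\|$ are both at most $6\sqrt{\nu d}$. It has probability $1-o(1)$. On $\mathcal A$ we have $\|H_Z\|,\|H_W\|\le36\nu$, and
$$\mathbb E\,\|H_Z-H_W\|_F\mathbf 1_{\mathcal A}\le12\sqrt{\nu/d}\,\sqrt{NJ}\le12\nu\sqrt J.$$
Telescoping each product and using (S.17) gives
$$\mathbb E\,\|P_r(Z)-P_r(W)\|_F\mathbf 1_{\mathcal A}\le\sqrt J\,(C\delta)^r.\tag{S.18}$$

**Step 4: the pure noise term.** All lags in the $\psi_j$ lie strictly between $0$ and $N/2$, and their ranges are disjoint. Discrete Fourier orthogonality gives
$$\operatorname{tr}A_j=0,\qquad\operatorname{tr}(A_jA_{j'})=0\quad(j\ne j'),\qquad\operatorname{tr}(A_j^2)\le d\,\varsigma\,2^{-(2\beta+1)j}.$$
For $2r\le N$, apply Lemma S1 to every pair of walks. The main term vanishes unless the two walks have the same sequence of step sizes. Summing the errors by (S.17), we get
$$\mathbb E\|P_r(W)\|_F^2\le d\,(4\varsigma)^r\sum_{\mathbf j\in\mathcal J^r,\ |\mathbf j|\ge J}2^{-(2\beta+1)|\mathbf j|}+(C\delta)^{2r}.$$
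For fixed $j_1,\dots,j_{r-1}$, the sum over $j_r$ is at most $2\cdot2^{-(2\beta+1)J}$. Since $|\mathcal J|\le4D$,
$$\mathbb E\|P_r(W)\|_F^2\le\frac dD\,2^{-(2\beta+1)J}(16D\varsigma)^r+(C\delta)^{2r}.\tag{S.19}$$
For $2r>N$, we have $\|P_r(W)\|_F\le\sqrt N(72\delta)^r$ on $\mathcal A$, and these terms sum to $o(1)$. Summing (S.18) and the square root of (S.19) over $r\ge J/(4D)$ completes the proof. ∎

### S2.3. Proof of the Lower Bounds in Theorem 3.1

**Part (i).** Put $\tau=\gamma^\varkappa\log n$. We choose $\epsilon$ small, then a constant $C_*$ large, and then a constant $\tau_0\ge1$ large.

Suppose first that $\tau\le\tau_0$. Take $\mu=\lceil n^{1/(2\beta+1)}\rceil$ and
$$2\pi f=I_p+\sigma\psi^{(\mu)}(e_1e_2^\top+e_2e_1^\top).\tag{S.20}$$
Both processes satisfy (S.14). The covariance matrices of the two samples have squared Frobenius distance at most $Cn\epsilon^2\mu^{-2\beta-1}\le C\epsilon^2$. By (S.11), their values of $\Theta_{12}(\omega)$ are opposite and have modulus at least $cn^{-\alpha}$. Since $n^{\gamma^\varkappa}=e^\tau$ is bounded, this proves the claim in this case.

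Now suppose that $\tau>\tau_0$, so that $p\ge n/(\log n)^{1+1/\beta}$. Choose
$$D=\lceil C_*\gamma^{-\varkappa}\rceil,\qquad m=\lceil(D/\gamma)^{1/(2\beta+1)}\rceil,\qquad J=\min\{j:2^{(2\beta+1)j}\ge C_*d/D\}.$$
Both $D$ and $m$ are bounded by powers of $\log n$, and $J\sim(\log_2n)/(2\beta+1)$. Put $r_*=\lfloor J/(2D)\rfloor$. For large $\tau_0$ we have $r_*\ge8$ and $r_*\ge c\tau/C_*$. In particular $4D\le J/4$, so $\mu_{4D}\le\sqrt n$.

We first bound the total variation distance. Since $d\ge p/2$, we have $16D\varsigma\le32\epsilon^2\le1/4$. The first terms in Proposition S2 therefore sum to at most $CC_*^{-1/2}$. Also
$$\delta\le C\gamma^{-1}2^{-\beta D}\le CD^{1+1/\beta}2^{-\beta D}.$$
For large $C_*$, the ratio $C\delta$ in Proposition S2 is thus at most $2^{-\beta D/2}\le1/2$. The second terms then sum to at most $C\sqrt J\,2^{-\beta J/8}=o(1)$. Hence $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$.

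Next we bound the separation. For $1\le i<r_*$, choose any integer $a_i$ within $D/4$ of $iJ/r_*$. There are at least $D/3$ choices for each $i$. Since $2D\le J/r_*\le3D$, every choice gives an increasing walk, and its step sizes sum to $J$. By (S.11) and (S.12),
$$\theta_{0J}(\omega)\ge(D/3)^{r_*-1}(c\epsilon m^{-\beta})^{r_*}2^{-\beta J}\ge D^{-1}2^{-\beta J}\big(c\epsilon Dm^{-\beta}/3\big)^{r_*}.$$
The choice of $m$ gives
$$Dm^{-\beta}\ge2^{-\beta}(D^{\beta+1}\gamma^\beta)^{1/(2\beta+1)}\ge2^{-\beta}C_*^{1/2}.$$
For large $C_*$, the quantity raised to the power $r_*$ is therefore at least $e$. With $C_*$ now fixed, the choice of $J$ gives
$$D^{-1}2^{-\beta J}\ge cD^{-1}\Big(\frac D{\gamma n}\Big)^\alpha=c\,n^{-\alpha}(D^{\beta+1}\gamma^\beta)^{-1/(2\beta+1)}\ge c\,n^{-\alpha}.$$
Thus
$$\theta_{0J}(\omega)\ge cn^{-\alpha}e^{r_*}\ge c\,n^{-\alpha+c\gamma^\varkappa},$$
which proves the lower bound in (i).

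**Part (ii).** By monotonicity in $p$, it suffices to treat $n\le p\le n^2$. Take $D=m=1$ and $J=\lceil12\log n/\log(e\gamma)\rceil$.

For small $\epsilon$ we have $16\varsigma\le1/(e\gamma)$ and $\delta\le C\epsilon$. The first terms in Proposition S2 sum to at most
$$C\{d(e\gamma)^{-J/4}\}^{1/2}\le Cn^{-1/2}.$$
The second terms sum to at most $C\sqrt J\sum_{r\ge J/4}(C\epsilon)^r$, which is below $1/4$ for small $\epsilon$, uniformly in $J$.

The walk with unit steps gives $\theta_{0J}(\omega)\ge(c\epsilon)^J\ge c\,n^{-C/\log(e\gamma)}$. This proves the lower bound in (ii). ∎

## S3. Proofs of Corollary 3.1 and Remark 3.3

**Corollary 3.1.** Part (i) is immediate from Theorem 3.2.

For (ii), consider either of the constructions (S.13) and (S.20). In each, $\Theta_{12}(\omega)=\pm v$, while $\Theta_{11}(\omega)$ is a constant depending on neither $\sigma$ nor $G$. Replace $X_{t,1}$ by $X_{t,1}-\xi X_{t,2}$, where $\xi=v/\Theta_{11}(\omega)=O(\epsilon)$.

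This transformation preserves the total variation distance and the bound (S.14), up to its constant. The new precision entry is $\Theta_{12}(\omega)+\xi\Theta_{11}(\omega)$. It equals $0$ under one prior and $2v$ under the other. The mixtures are within $1/2$ in total variation, so the two error probabilities of any test sum to at least $1/2$. ∎

**Remark 3.3.** Write $2\pi f=I_p+F$, where $\|F\|_{(\beta)}\le C\epsilon$ by (S.14). Let $\mathcal Q$ retain the Fourier coefficients at positive lags and half of the coefficient at lag zero.

For small $\epsilon$, the map $U\mapsto\mathcal Q(F-UU^*)$ is a contraction on the ball $\|U\|_{(\beta)}\le2\|F\|_{(\beta)}$ of functions with real coefficients. Its fixed point has no negative lags and satisfies
$$(I_p+U)(I_p+U)^*=2\pi f.$$
The Fourier coefficients $A_k$ of $I_p+U$ therefore give a causal representation as in Example 3.1. The $L_q$ physical dependence measure of each coordinate at lag $k$ is at most $C\sqrt q\,\|A_k\|$. Its tail sum from lag $u$ is at most $C\sqrt q\,(1+u)^{-\beta}$, as required. ∎
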